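# Stealthy Data Poisoning of Informativity for Observability: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how much an attacker must distort data to destroy informativity for strong observability, when the forged data have to be an exact trajectory of an admissible system. The plant has $n$ states and $p<n$ outputs, and only its state matrix is unknown. The data form one trajectory of length $T$ whose state samples have full row rank, and the attacker may edit the recorded states, inputs, and outputs. We prove that, for every such plant and experiment, a relative distortion of $O((p\log T)^2n^{-1/3})$ is enough. We also construct single-output plants and experiments, with $n$ a cube and $T<2n$, for which every such attack needs distortion at least $n^{-1/3}/8$. Thus, for a fixed number of outputs and experiments of polynomial length, the robustness of the certificate must vanish as $n$ grows, and the exponent $1/3$ is optimal.

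## I. Introduction

Data-driven control draws conclusions about a plant directly from measured trajectories [1]. In the informativity approach, a property is certified when all models consistent with the data have it [2]. Tests of this kind for strong observability are given in [3]. When the data may have been tampered with, one also needs to know how large a change such a certificate can withstand.

Takaki, Cetinkaya, and Ishii [4] raised this question. They destroy informativity for strong observability by applying invertible maps to the individual data matrices, and they bound the size of their attack from below by a distance to unobservability. They also point out, in their Remark 1, that the attack may be exposed because the modified matrices no longer form a time series.

Stealthiness has been studied for other attack goals. Russo [5] analyzes the detectability of attacks on identification. Digge et al. [6] construct destabilizing attacks that are consistent with a trajectory, using a large shift of the apparent state matrix. Tsuboi et al. [7] characterize the affine attacks that preserve an anomaly score. On the model side, the distance to uncontrollability or unobservability is classical [8], and its decay with the dimension has been computed for integrator chains and particular networks [9], [10]. These results do not determine the cost of a stealthy attack on observability, since a small change of the model can cause a large change of a long trajectory.

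We ask whether some plant and some experiment can keep this cost bounded away from zero. The paper makes three contributions.

First, we bound the relative cost by $O((p\log T)^2n^{-1/3})$ for all single-trajectory data with full-rank state samples and $p<n$ (Theorem 1). The constant is absolute, and no stability, controllability, or conditioning assumption is made. As in [4], the attacker works offline and may edit all recorded signals.

Second, we show that the exponent $1/3$ cannot be increased, even for one output (Theorem 2).

Third, we compare with the attacks of [4]. They succeed with relative size $O(p/n)$ when $n/p$ is large (Proposition 3). However, for noise-free data satisfying natural rank conditions, a consistency check detects every successful one (Proposition 1).

Section II formulates the problem, and Section III constructs the attack. Section IV proves the upper bound, Section V gives the example that attains the exponent, and Section VI concludes.

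## II. Problem formulation

### A. Preliminaries

Following [3], [4], consider the real system

$$
x_{k+1}=Ax_k+Bu_k+Ew_k,\qquad y_k=Cx_k+Du_k+Fw_k,
$$

where $x_k\in\mathbb R^n$ and $y_k\in\mathbb R^p$. The matrix $A$ and the noise $w_k$ are unknown, while $B,C,D,E,F$ are known. The noise-free case is $E=0$, $F=0$.

The data are $\mathcal D=(X,U,Y)$, where $X=[x_0\ \cdots\ x_T]$, $U=[u_0\ \cdots\ u_{T-1}]$, and $Y=[y_0\ \cdots\ y_{T-1}]$. Let $X_-$ and $X_+$ consist of the first and last $T$ columns of $X$. The model set $\Sigma(\mathcal D)$ contains all real $A$ for which some real $W$ satisfies

$$
X_+=AX_-+BU+EW,\qquad Y=CX_-+DU+FW. \tag{1}
$$

The system $(A,B,C,D)$ is *strongly observable* if, in the absence of noise, no nonzero initial state gives an identically zero output under any input. This property fails if there are complex $\lambda$, $u$, and $x\ne0$ with

$$
Ax+Bu=\lambda x,\qquad Cx+Du=0. \tag{2}
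$$

To see this, take the real or imaginary part of the trajectory $(\lambda^kx,\lambda^ku)$.

**Definition 1.** The data $\mathcal D$ are *informative* if $(A,B,C,D)$ is strongly observable for every $A\in\Sigma(\mathcal D)$.

**Assumption 1.** We have $1\le p<n$, $\operatorname{rank}X_-=n$, and $\Sigma(\mathcal D)\ne\varnothing$.

We write $\|\cdot\|$ for Euclidean and operator norms. The notation $\alpha\lesssim\beta$ means that $\alpha$ is at most an absolute constant times $\beta$, and $\asymp$ means that this holds in both directions.

### B. Problem formulation

**Definition 2.** A *stealthy attack* is a real dataset $\tilde{\mathcal D}=(\tilde X,\tilde U,\tilde Y)$ of the same dimensions with $\Sigma(\tilde{\mathcal D})\ne\varnothing$. It is *successful* if $\tilde{\mathcal D}$ is not informative. Its *distortion* is the least $\varepsilon\ge 0$ such that

$$
\|\xi^{\mathsf T}(\tilde Z-Z)\|\le\varepsilon\|\xi^{\mathsf T}Z\|
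\quad\text{for all }\xi\text{ and each }Z\in\{X,U,Y\}. \tag{3}
$$

The *margin* $\mu(\mathcal D)$ is the infimum of the distortions of successful stealthy attacks.

A stealthy attack is a genuine trajectory of a plant with the same known matrices. It therefore passes every test that accepts all such trajectories.

Condition (3) does not depend on coordinates, and it protects weakly excited directions as much as strongly excited ones. For $\varepsilon<1$, it preserves the ranks of $X$, $U$, and $Y$. It also bounds the relative Frobenius change of the stacked matrix $(X_-,X_+,U,Y)$ used in [4] by $\sqrt2\,\varepsilon$.

The attacks of [4] multiply $X_-,X_+,U,Y$ from the left by invertible matrices $\Phi_-,\Phi_+,\Phi_U,\Phi_Y$. The next result explains why we need a different class.

**Proposition 1.** Suppose that $E=0$, $F=0$, the matrix $[X_-^{\mathsf T}\ U^{\mathsf T}]^{\mathsf T}$ has full row rank, and $x_1,\dots,x_{T-1}$ span $\mathbb R^n$. If $\mathcal D$ satisfies Assumption 1 and is informative, then no attack of this form is both stealthy and successful.

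*Proof.* If the new matrices form a time series, then $\Phi_-x_k=\Phi_+x_k$ for $0<k<T$. Hence $\Phi_-=\Phi_+=:S$. For $A\in\Sigma(\mathcal D)$ and $\tilde A\in\Sigma(\tilde{\mathcal D})$, the rank condition gives

$$
(\tilde A,B,C,D)=(SAS^{-1},\,SB\Phi_U^{-1},\,\Phi_YCS^{-1},\,\Phi_YD\Phi_U^{-1}).
$$

Such changes of coordinates preserve strong observability. ∎

**Problem 1.** Under Assumption 1, determine how large $\mu(\mathcal D)$ can be as $n$ grows, over all plants and experiments.

## III. Attack design

Throughout this section, $\mathcal D$ is informative and satisfies Assumption 1, and $A,W$ satisfy (1). Our attack multiplies the data from the right by a matrix close to the identity. A right factor also appears in the attack of [6].

### A. Structure of the coefficient space

We first show that informativity limits the number of effective inputs.

**Lemma 1.** The matrix $\begin{bmatrix}B&E\\D&F\end{bmatrix}$ has rank at most $2p$.

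*Proof.* Since $\operatorname{rank}F\le p$, it suffices to show that the space of pairs $(Bu+Ew,Du)$ with $Fw=0$ has dimension at most $p$. Otherwise, a dimension count gives $x\ne0$, $u$, and $w$ with

$$
Ax+Bu+Ew=0,\qquad Cx+Du=0,\qquad Fw=0.
$$

The matrix $A+Ewx^{\mathsf T}/\|x\|^2$ belongs to $\Sigma(\mathcal D)$, with noise $W-wx^{\mathsf T}X_-/\|x\|^2$. It satisfies (2) with $\lambda=0$, which contradicts informativity. ∎

We regard coefficient vectors as elements of the complex space $\ell^2(\mathbb Z)$, with the shift $(zc)_k=c_{k-1}$. Under the Fourier transform $c\mapsto\sum c_k\zeta^k$, the shift becomes multiplication by $\zeta$ on the unit circle. Bounded functions of $\zeta$ are treated as multiplication operators.

Let $V$ and $V_0$ be the sequences supported in $[0,T]$ and $[0,T-1]$. Then $X$ acts on $V$, while $U,W,Y$ act on $V_0$. The state equation becomes $Xz=AX+BU+EW$ on $V_0$.

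We use four subspaces, all invariant under complex conjugation.

| Subspace | Orthogonal projector |
|---|---|
| $\mathcal X=\operatorname{im}X^{\mathsf T}$ | $P$ |
| $\mathcal M=\ker X=V\ominus\mathcal X$ | $\Pi$ |
| $\mathcal X_1=\{X^{\mathsf T}\xi:\ \xi^{\mathsf T}[B\ E]=0\}$ | $P_1$ |
| span of the rows of $Y$, $EW$, $FW$ | $P_0$ |

By Lemma 1, $\operatorname{rank}P_0\le3p$ and $\operatorname{rank}(P-P_1)\le2p$. Put $r=2p+2$ and

$$
\mathcal M'=\{c\in\mathcal M:zc\in\mathcal M\},\qquad
\mathcal X'=\{c\in\mathcal X:zc\in\mathcal X\}.
$$

Both subspaces lie in $V_0$. The state equation gives $\dim\mathcal M'\ge T-n-2p$, so $\mathcal M'$ has codimension at most $r$ in $\mathcal M$. The space $\mathcal X+z^{-1}\mathcal X$ is supported in $[-1,T]$ and orthogonal to $\mathcal M'$. Its dimension is therefore at most $n+r$, and so $\dim\mathcal X'\ge n-r$.

Extend $z|_{\mathcal X'}$ to a real orthogonal operator $O$ on $\mathcal X$, and extend $z|_{\mathcal M'}$ to a unitary operator $O'$ on $\mathcal M$. This is in the spirit of Clark's unitary perturbations of restricted shifts [11]. We have

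$$
Pz=OP\quad\text{on }\mathcal V':=\mathcal X'\oplus\mathcal M',
\qquad \dim V-\dim\mathcal V'\le2r. \tag{4}
$$

For $|\zeta|=1$, let $\nu(\zeta,s)$ and $\nu'(\zeta,s)$ count, with multiplicity, the eigenvalues of $O$ and $O'$ within distance $s$ of $\zeta$.

**Lemma 2.** For $0\le s\le1$,

$$
\frac{(T+1)s}{\pi}-2r-1\le\nu(\zeta,s)+\nu'(\zeta,s)\le\frac{(T+1)s}{2}+2r+1.
$$

In particular, $\nu(\zeta,s)\ge k\ge13r$ implies $s\ge k/T$.

*Proof.* On $\mathcal V'$, the operator $O\oplus O'$ agrees with the cyclic shift of $V$. Subtract $\zeta I$ from both and apply the min–max principle to the singular values. Since the operators are normal, their eigenvalue counts in the disc differ by at most $2r$. The eigenvalues of the cyclic shift are the $(T+1)$th roots of unity, and the disc cuts out an arc of length between $2s$ and $\pi s$. ∎

### B. Construction of malicious trajectories

The following lemma turns an approximate trajectory into an exact one. It is a form of the rigidity of Kronecker blocks known from backward error analysis [12], [13]. We prove the version that we need.

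**Lemma 3.** Let $R:V_0\to V$ be real with $T\|R\|_{\mathrm F}\le1/2$. Then there is a real $\Gamma:V\to V$ such that

$$
\Gamma V_0\subseteq V_0,\qquad
\Gamma z=(z-R)\Gamma\ \text{ on }V_0,\qquad
\|\Gamma-I\|\le2T\|R\|_{\mathrm F}.
$$

*Proof.* Given $R'$, consider the equation $\Delta z-z\Delta=R'$ on $V_0$ with $\Delta V_0\subseteq V_0$. In entries, it reads

$$
\Delta_{i,k+1}-\Delta_{i-1,k}=R'_{i,k},\qquad
\Delta_{-1,k}=\Delta_{T,k}=0,
$$

for $0\le i\le T$ and $0\le k<T$. Solve each diagonal above the main one from the top and each diagonal below it from the bottom. Solve the main diagonal starting from $\Delta_{0,0}=0$.

On each diagonal, at most $T$ entries are nonzero, and each is a signed sum of at most $T$ entries from the corresponding diagonal of $R'$. This gives a linear solution map $\mathcal L$ with $\|\mathcal LR'\|_{\mathrm F}\le T\|R'\|_{\mathrm F}$.

The map $\Delta\mapsto-\mathcal L(R+R\Delta|_{V_0})$ is thus a contraction. Its fixed point has Frobenius norm at most $2T\|R\|_{\mathrm F}$. Take $\Gamma=I+\Delta$. ∎

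To keep the attack real, we use the following interpolation fact:

$$
\|P_1c\|\ge\tfrac12,\ \ |c^{\mathsf T}P_1c|\le\tfrac18
\ \Longrightarrow\
\exists f\in\mathcal X_1:\ f^{\mathsf T}c=1,\ f^{\mathsf T}\bar c=0,\ \|f\|\le3. \tag{5}
$$

It holds because the Gram matrix of $P_1c$ and $P_1\bar c$ has smallest eigenvalue at least $1/8$.

The next proposition reduces the attack design to finding a suitable coefficient vector. It allows a preliminary perturbation $Z$. The choice $Z=0$, $R=0$, $A'=A$ always satisfies condition (i).

**Proposition 2.** Let $Z:V\to V_0$ be real, and put $G=I-Z$. Let $\rho$ be below a sufficiently small absolute constant. Suppose that:

(i) $\|Z\|\le\rho$, and there are real $A'$ and $R$ with $T\|R\|_{\mathrm F}\le\rho$ and

$$
XGz=(A'X+BU+EW)G+XR\quad\text{on }V_0;
$$

(ii) there are $\lambda\in\mathbb C$ and $c\in V_0$ with $\|Pc\|=1$ for which each of

$$
\|P_0c\|,\quad\|(P-P_1)c\|,\quad|c^{\mathsf T}P_1c|,\quad
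\|Zc\|,\quad T\|Rc\|,\quad T\|PG(z-\lambda)c\|
$$

is at most $\rho$.

Then $\mu(\mathcal D)\lesssim\rho$.

*Proof.* First, we remove the output generated by $c$. Apply (5) to $Gc$, and write the resulting vector as $f=X^{\mathsf T}\xi$ with $\xi^{\mathsf T}[B\ E]=0$. Set

$$
d=P_0Gc,\qquad G'=I-2\operatorname{Re}(df^{\mathsf T}),\qquad H=G'G.
$$

Then $G'$ and $H$ are within $O(\rho)$ of the identity and map $V_0$ into itself. Since $Hc=(I-P_0)Gc$, the vectors $YHc$, $EWHc$, and $FWHc$ vanish.

We have $XG'=SX$, where $S=I-2\operatorname{Re}(Xd\xi^{\mathsf T})$. This matrix is invertible because $XG'$ has rank $n$, and it satisfies $S[B\ E]=[B\ E]$. On $V_0$, we also have $UG'=U+K_uX$ and $WG'=W+K_wX$ for real matrices $K_u,K_w$. Multiplying (i) by $S$ gives

$$
XHz=(A''X+BU+EW)H+XG'R, \tag{6}
$$

where $A''=(SA'-BK_u-EK_w)S^{-1}$.

Next, we make the mode exact. Put $x=XHc$ and $u=UHc$. Then $Cx+Du=0$, and $x\ne0$ because $\xi^{\mathsf T}S^{-1}x=1$. By (6),

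$$
A''x+Bu-\lambda x=Xv,\qquad v:=G'\big(PG(z-\lambda)c-Rc\big),
$$

and $T\|v\|\lesssim\rho$. Since $\bar\xi^{\mathsf T}S^{-1}x=0$, the real matrix

$$
\tilde A=A''-2\operatorname{Re}(Xv\xi^{\mathsf T})S^{-1}
$$

satisfies (2).

Finally, we make the trajectory exact. Equation (6) becomes

$$
XHz=(\tilde AX+BU+EW)H+XH\tilde R,\qquad
\tilde R=H^{-1}\big(G'R+2\operatorname{Re}(vf^{\mathsf T})G\big),
$$

with $T\|\tilde R\|_{\mathrm F}\lesssim\rho$. Lemma 3, applied to $\tilde R$, gives $\Gamma$ with

$$
XH\Gamma z=(\tilde AX+BU+EW)H\Gamma\quad\text{on }V_0.
$$

The output equation is preserved by right multiplication. Thus $\tilde A$ explains the data $(XH\Gamma,\ UH\Gamma|_{V_0},\ YH\Gamma|_{V_0})$, with noise $WH\Gamma|_{V_0}$. Their distortion is at most $\|H\Gamma-I\|\lesssim\rho$. ∎

### C. Choice of a frequency window

We now look for a frequency band that contains many eigenvalues of $O$ but little output energy. Set

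$$
\ell=\log_2T,\quad \delta=\frac{(p\ell)^2}{n^{1/3}},\quad
K=\Big\lceil\frac{n^{1/3}}p\Big\rceil,\quad K_0=13r\ell,\quad
\kappa=\frac1{512rK_0}.
$$

For the rest of Section III, assume that $\delta$ is below a sufficiently small absolute constant. Then $n/p$ and $T\ge n$ are large, and

$$
K\ge\frac{p\ell^2}{\delta}\ge K_0,\qquad
\kappa\asymp\frac1{p^2\ell},\qquad
\delta\kappa\asymp\frac{\ell}{n^{1/3}},\qquad T^{-3}\le\frac\kappa4.
$$

A *window* of width $s\in(0,1/4]$ is a point $a=(1-s)e^{i\omega}$. Define

$$
h_a(\zeta)=\frac{s}{1-\bar a\zeta},\qquad
b_a(\zeta)=\frac{\zeta-a}{1-\bar a\zeta},\qquad
\|c\|_a=\frac{\|(z-a)c\|}{s}.
$$

On the circle, $|b_a|=1$ and $|h_a|^{-2}=1+(1-s)|\zeta-e^{i\omega}|^2/s^2$. Thus $\|c\|_a\ge\|c\|$, and this norm penalizes frequencies far from $\omega$. Writing $c=\bar h_a\cdot(c/\bar h_a)$ shows that, for every orthogonal projector $Q$,

$$
\|Qc\|\le\|h_aQ\|\,\|c\|_a. \tag{7}
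$$

**Lemma 4.** There is a window $a$ with $\nu(e^{i\omega},s)\ge K$ and $K/T\le s\le\delta\kappa^2\sin\omega$ such that, for all $c\in V$,

$$
\|P_0c\|+\|(P-P_1)c\|\lesssim\delta\kappa\|c\|_a,\qquad
|c^{\mathsf T}P_1c|\lesssim\delta\kappa^2\|c\|_a^2. \tag{8}
$$

*Proof.* For integers $|j|\le\ell+2$, put $t_j=(1-2^j)/(1+2^j)$ and $b_{t_j}=(\zeta-t_j)/(1-t_j\zeta)$. The ranges of the rank-$n$ projectors $P$ and $b_{t_j}^*Pb_{t_j}$ both contain $(1-t_jz)\mathcal X'$. Their difference therefore has rank at most $2r$. Let $Q$ be the orthogonal projector onto the sum of the ranges of these differences, of $P_0$, and of $P-P_1$. Then $Q$ is real and $\operatorname{rank}Q\lesssim p\ell$.

By Lemma 2, each of $\pm1$ has multiplicity at most $2r+1$ as an eigenvalue of $O$. Since $O$ is real, at least $n/3$ eigenvalues have arguments in $(0,\pi)$. Sort them and form consecutive groups of $K$. The number of groups is at least a constant times

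$$
pn^{2/3}=p^5\ell^4/\delta^2.
$$

The groups span intervals with disjoint interiors. Each interval has a midpoint $\omega$ and, by Lemma 2, a length $s\ge K/T$.

Discard the intervals with $s>\delta\kappa^2\sin\omega$. Each of them contributes at least $\delta\kappa^2/3$ to

$$
\int_0^\pi\frac{d\theta}{\sin\theta+1/T}\lesssim\ell.
$$

Hence $O(p^4\ell^3/\delta)$ intervals are discarded, and at least half remain. Each remaining interval defines a window.

Windows whose widths lie in $[t,2t)$ have midpoints at least $t$ apart, so the sum of their functions $|h_a|^2$ is $O(1)$. There are $O(\ell)$ dyadic classes of widths. It follows that $\sum_a\|h_aQ\|_{\mathrm F}^2\lesssim p\ell^2$. Some window thus has $\|h_aQ\|\lesssim\ell n^{-1/3}\asymp\delta\kappa$. By (7), it satisfies the first estimate in (8).

For the second estimate, choose $j$ with $2^{-j}\tan(\omega/2)\in[1,2)$. Since $\sin\omega\ge1/T$, we have $|j|\le\ell+2$. Put $b=b_{t_j}$ and $\beta=b(e^{i\omega})=e^{i\theta}$. Then $\tan(\theta/2)=2^{-j}\tan(\omega/2)$, so $|\beta^2-1|\ge8/5$. Moreover,

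$$
|b(\zeta)-\beta|
=\frac{(1-t_j^2)|\zeta-e^{i\omega}|}{|1-t_j\zeta|\,|1-t_je^{i\omega}|}
\le\frac{2|\zeta-e^{i\omega}|}{\sin\omega}.
$$

As $\|(z-e^{i\omega})c\|\le2s\|c\|_a$, this gives $\|(b-\beta)c\|\le4\delta\kappa^2\|c\|_a$. The operator $b$ is real, so

$$
(\beta^2-1)c^{\mathsf T}Pc
=\big[\beta^2c^{\mathsf T}Pc-(bc)^{\mathsf T}P(bc)\big]+c^{\mathsf T}(b^*Pb-P)c.
$$

The right-hand side has modulus at most $8\delta\kappa^2\|c\|_a^2+\|Qc\|^2$. Finally, $|c^{\mathsf T}(P-P_1)c|\le\|Qc\|^2$. ∎

### D. Attack directions inside the window

The next lemma supplies approximate modes with very small residuals.

**Lemma 5.** Let $N$ be a unitary matrix, and let $L(\lambda)=L_0-\lambda L_1$ be a pencil of the same size with $\|L_0\|,\|L_1\|\le2$. Suppose that $L_0=N$ and $L_1=I$ on a subspace of codimension at most $k$. Let $a=(1-s)e^{i\omega}$ be a window with $s\ge1/T$. If $N$ has more than $6k\ell$ eigenvalues within distance $s$ of $e^{i\omega}$, then $\sigma_{\min}(L(\lambda))\le T^{-4}$ for some $\lambda$ with $|\lambda-a|\le4s$.

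*Proof.* Otherwise, $\Psi(\lambda)=\det\big(L(\lambda)^{-1}(N-\lambda)\big)$ is holomorphic on this closed disc. The matrix inside the determinant is the identity on a subspace of codimension at most $k$, and so is its inverse at $\lambda=a$. Hence $|\Psi|\le(3T^4)^k$ on the disc and $|\Psi(a)|^{-1}\le(4T)^k$.

By Jensen's formula, $\Psi$ has at most $k\log_2(12T^5)\le6k\ell$ zeros within distance $2s$ of $a$. This contradicts the eigenvalue count. ∎

For a window $a$, put $F_-=(1-\bar az)/s$ and $F_+=(z-a)/s=b_aF_-$. These operators map $V_0$ into $V$ and satisfy $\|F_\pm c\|=\|c\|_a$.

**Definition 3.** A window is *rich* if $\nu(e^{i\omega},s)\ge K_0$, and *occupied* if $\|h_a\Pi\|\ge1/2$. It is *open* if there is an $n$-dimensional subspace $\mathcal S\subseteq V_0$ on which

$$
\|PF_-c\|^2+\|PF_+c\|^2\ge\kappa^2\|c\|_a^2. \tag{9}
$$

A rich window has $s\ge1/T$ by Lemma 2. We distinguish three cases. In the first, the data already contain an attack direction.

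**Lemma 6.** If $a$ is rich and open, then there are $\lambda\in\mathbb C$ and a nonzero $c\in V_0$ with

$$
\|P(z-\lambda)c\|\le T^{-4}\|c\|_a,\qquad
\|c\|_a\le20\|Pc\|/\kappa.
$$

*Proof.* Put $\mathcal S_0=\mathcal S\cap\mathcal V'$, which has codimension at most $2r$ in $\mathcal S$. By (4) and (9), $P$ is injective on $\mathcal S_0$.

Define $\Theta:\mathcal X\to\mathcal S$ as follows. On $P\mathcal S_0$, it is the inverse of $P|_{\mathcal S_0}$. On $\mathcal X\ominus P\mathcal S_0$, it is an isometry onto the orthogonal complement of $\mathcal S_0$ in $(\mathcal S,\|\cdot\|_a)$. Then $\|\Theta x\|_a\ge\|x\|$.

The operators $L_0=Pz\Theta$ and $L_1=P\Theta$ are contractions on each of the two summands, so their norms are at most $\sqrt2$. On $P\mathcal S_0$, they equal $O$ and $I$. Lemma 5 with $k=2r$ gives $c=\Theta x\ne0$ and $\lambda$ satisfying the first inequality, with $|\lambda-a|\le4s$.

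Since $|1-\bar a\lambda|\le6s$, (9) yields

$$
\kappa\|c\|_a\le\|PF_-c\|+\|PF_+c\|\le10\|Pc\|+2T^{-3}\|c\|_a.
$$

This proves the second inequality. ∎

In the second case, we can pass to a narrower window.

**Lemma 7.** If $a$ is rich and occupied but not open, then there is a rich and occupied window $a'$ of width $s/2$ with $|a'-a|\le3s$.

*Proof.* Write $b=b_a$. We first show that $\mathcal M$ is almost invariant under $b$. By the spectral theorem, the reverse of (9) holds on a subspace of dimension $T-n+1=\dim\mathcal M$. For $c$ in this subspace, $q=\Pi F_-c$ satisfies $\|q\|^2\ge(1-\kappa^2)\|c\|_a^2$. These vectors $q$ therefore fill $\mathcal M$. From $bq=F_+c-bPF_-c$, we obtain

$$
\|(I-\Pi)b\Pi\|\le2\kappa. \tag{10}
$$

Next, we show that $\mathcal M$ has little energy in the window. The projectors $b\Pi b^*$ and $\Pi$ have equal rank, and both ranges contain $(z-a)\mathcal M'$. By (10), their difference has norm at most $2\kappa$ and rank at most $2r$.

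Both ranges lie in $V\oplus\operatorname{span}\{\zeta^{T+1}/(1-\bar a\zeta)\}$. The compression of the time operator $(\tau c)_k=kc_k$ to this space has norm $T+(1-|a|^2)^{-1}\le2T$. Since $\tau=\zeta\,d/d\zeta$, the operator $b^*\tau b-\tau$ is multiplication by

$$
\zeta b'/b=(2-s)|h_a|^2/s\ge|h_a|^2/s.
$$

Consequently,

$$
\|h_a\Pi\|_{\mathrm F}^2
\le s\operatorname{tr}\big(\tau(b\Pi b^*-\Pi)\big)
\le8r\kappa Ts=\frac{Ts}{64K_0}. \tag{11}
$$

As $a$ is occupied, it follows that $Ts\ge16K_0$.

We now choose the new window. Let $N$ be the unitary polar factor of $\Pi b|_{\mathcal M}$. By (10), $\|(b-N)q\|\le3\kappa\|q\|$ on $\mathcal M$. The identity $h_a=(1+\bar ab)/(2-s)$ gives

$$
\|I+\bar aN\|/(2-s)\ge\tfrac12-3\kappa\ge\tfrac25.
$$

Thus $N$ has a unit eigenvector $q$ with eigenvalue $b(\zeta')$, where $|\zeta'|=1$ and $|h_a(\zeta')|\ge2/5$. The last inequality means $|\zeta'-a|\le5s/2$. Put $a'=(1-s/2)\zeta'$, so that $|a'-a|\le3s$.

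If $|\zeta-\zeta'|=ts$ with $t\ge1/2$, then

$$
|b(\zeta)-b(\zeta')|
=\frac{(1-|a|^2)ts}{|\zeta-a|\,|\zeta'-a|}
\ge\frac{t}{\frac52(\frac52+t)}\ge\frac1{15}.
$$

So the Fourier energy of $q$ outside the arc $|\zeta-\zeta'|\le s/2$ is at most $(45\kappa)^2\le1/2$. On that arc, $|h_{a'}|^2\ge1/2$. Hence $a'$ is occupied.

It remains to show that $a'$ is rich. The operators $h_a(O')$ and $h_a(z)$ agree on $(1-\bar az)\mathcal M'$. Therefore $\|h_a(O')\|_{\mathrm F}^2\le\|h_a\Pi\|_{\mathrm F}^2+r$. On the same arc, $|h_a|\ge1/3$, so (11) gives

$$
\nu'(\zeta',s/2)\le9\Big(\frac{Ts}{64K_0}+r\Big).
$$

By Lemma 2, $\nu(\zeta',s/2)\ge Ts/8-12r\ge K_0$. ∎

In the third case, signals concentrated in the window lie mostly in the row space of $X$. A small resonant perturbation then creates an attack direction.

**Lemma 8.** If the window of Lemma 4 is not occupied, then $\mu(\mathcal D)\lesssim\delta$.

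*Proof.* Put $\zeta_0=e^{i\omega}$ and $s_0=25\ell/T$. Since $s\ge K/T$, both $s_0/s$ and $Ts_0^2/s$ are $O(\delta)$. We will use

$$
\|(z-\lambda)v\|\ge\|v\|/T\qquad(v\in V_0,\ \lambda\in\mathbb C). \tag{12}
$$

To see this, solve for $v$ backward in time if $|\lambda|\le1$ and forward otherwise. In either case, the solution operator is a sum of $T$ contractions.

*Step 1: choice of $\lambda$.* The space $\mathcal M_0=\ker X_-=\mathcal M\cap V_0$ has dimension $\dim\mathcal M-1$. Choose a unit vector $q\in\mathcal M$ orthogonal to $(z-\zeta_0)\mathcal M_0$.

On $V=V_0\oplus\mathbb C$, consider the pencil $(v,t)\mapsto(z-\lambda)v-tq$. Apply Lemma 5 with the cyclic shift, $k=1$, and the window $(1-s_0)\zeta_0$. We obtain $\lambda$ with $|\lambda-\zeta_0|\le5s_0$ and a unit vector $(v,t)$ with residual at most $T^{-4}$. By (12), $|t|\ge1/(4T)$. Thus $c_0=v/t$ satisfies

$$
\|(z-\lambda)c_0-q\|\le4T^{-3}. \tag{13}
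$$

The window is not occupied, so (7) gives $\|\Pi v\|\le\|v\|_a/2$ for all $v$. Together with $|\lambda-a|\le(1+O(\delta))s$, this yields

$$
\|(z-\lambda)v\|\ge s\|v\|/2\qquad(v\in\mathcal M). \tag{14}
$$

If instead $v\in V$ and $\|(z-\lambda)v\|\le s\|v\|/10$, then $\|v\|_a\le1.2\|v\|$ and hence $\|Pv\|\ge0.8\|v\|$. Thus, for $v\in V$,

$$
\|(z-\lambda)v\|\le s\|v\|/10\ \Longrightarrow\ \|v\|_a\le\tfrac32\|Pv\|. \tag{15}
$$

*Step 2: a resonant signal.* Fix a nonzero smooth function $\chi$ supported in $[1/4,1/2]$. Let $g_0$ be the unit vector with entries proportional to $\zeta_0^{-k}\chi(k/T)$. Taking finite differences of $\chi$ gives

$$
\|(z-\lambda)^jg_0\|\lesssim s_0^j,\qquad j=1,2,3.
$$

By the parallelogram law, we can choose $\alpha=\pm100/s$ with $\|c_0+\alpha g_0\|\ge|\alpha|$. Define the following vectors in $V_0$:

$$
c_2=\frac{\alpha(z-\lambda)g_0}{\lambda-\bar\lambda},\qquad
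c_1=\alpha g_0+c_2,\qquad
g=(z-\lambda)c_1=(z-\bar\lambda)c_2.
$$

Since $|\lambda-\bar\lambda|\ge2\sin\omega-10s_0\ge s$, we have

$$
\|c_2\|\lesssim\delta|\alpha|,\qquad
\|g\|\lesssim\delta,\qquad
\|(z-\lambda)g\|\lesssim\delta/T. \tag{16}
$$

By (12), $\|g\|\ge\|c_1\|/T\ge1/(sT)$. Hence (15) applies to $g$. By (8), the interpolation fact (5) then applies to $g/\|g\|$.

*Step 3: the preliminary perturbation.* For $v\in\mathcal M_0$, the choice of $q$ and (14) give

$$
|q^*(z-\lambda)v|=|\lambda-\zeta_0|\,|q^*v|\lesssim\delta\|(z-\lambda)v\|.
$$

There is therefore $\phi\in V$ with $\|\phi\|\le2$, $\phi^{\mathsf T}q=1$, and $\phi^{\mathsf T}(z-\lambda)\mathcal M_0=0$.

For $f\in\mathcal X_1$, the functional $f^{\mathsf T}$ vanishes on $\mathcal M$. By the state equation, it also vanishes on $z\mathcal M_0$. Using (5), we can thus subtract an element of $\mathcal X_1$ from $\phi$ so that, in addition, $\phi^{\mathsf T}g=\phi^{\mathsf T}\bar g=0$. We still have $\|\phi\|\lesssim1$.

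Set $Z=2\operatorname{Re}(g\phi^{\mathsf T})$ and $G=I-Z$. Then $Z^2=0$ and $\|Z\|\lesssim\delta$. On $V_0$,

$$
Gz=zG+2\operatorname{Re}\big((z-\lambda)g\phi^{\mathsf T}-g\phi^{\mathsf T}(z-\lambda)\big).
$$

The functional $\phi^{\mathsf T}(z-\lambda)$ vanishes on $\ker X_-$, so it equals $\eta^{\mathsf T}X$ on $V_0$ for some $\eta$. Write it as $\eta^{\mathsf T}XG+\phi^{\mathsf T}(z-\lambda)Z$. The equation in Proposition 2(i) then holds with

$$
A'=A-2\operatorname{Re}(Xg\eta^{\mathsf T}),\qquad
R=2\operatorname{Re}\big((z-\lambda)g\phi^{\mathsf T}-g\phi^{\mathsf T}(z-\lambda)Z\big)\big|_{V_0}.
$$

Since $\phi^{\mathsf T}\bar g=0$, we have $\phi^{\mathsf T}(z-\lambda)\bar g=\phi^{\mathsf T}\overline{(z-\lambda)g}$. Thus (16) gives $\|\phi^{\mathsf T}(z-\lambda)Z\|\lesssim\delta/T$ and $T\|R\|_{\mathrm F}\lesssim\delta$.

*Step 4: the attack direction.* Put $c=c_0+c_1+(\bar\phi^{\mathsf T}q)\bar c_2$. Since $(z-\lambda)\bar c_2=\bar g$, (13) gives

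$$
\|(z-\lambda)c-(I+Z)q\|\le4T^{-3}.
$$

As $G(I+Z)=I$ and $Pq=0$, it follows that $\|PG(z-\lambda)c\|\lesssim T^{-3}$.

Moreover, $\|(z-\lambda)c\|\le2$ and $\|c\|\ge(1-O(\delta))|\alpha|\ge50/s$. By (15), $\|c\|_a\le\frac32\|Pc\|$, and in particular $\|Pc\|\ge1$. Using (8), we see that $c/\|Pc\|$ satisfies Proposition 2(ii) with $\rho\lesssim\delta$. ∎

## IV. Minimum distortion attacks

We can now state the first main result.

**Theorem 1.** There is an absolute constant $c_\star$ such that all data satisfying Assumption 1 obey

$$
\mu(\mathcal D)\le c_\star\,\frac{(p\log_2T)^2}{n^{1/3}}.
$$

*Proof.* If $\mathcal D$ is not informative, then $\mu(\mathcal D)=0$. The zero dataset has distortion one, and it is a successful stealthy attack because $p<n$. We may therefore assume that $\mathcal D$ is informative and that $\delta$ is below a small absolute constant.

Let $a$ be the window of Lemma 4, of width $s$. It is rich. If it is not occupied, Lemma 8 completes the proof.

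Otherwise, apply Lemma 7 repeatedly for as long as the current window is not open. The width is halved at each step, while rich windows have width at least $1/T$. The process therefore stops at a rich and open window $a'$ with $|a'-a|\le6s$. For every $c$,

$$
\|c\|_a\le\frac{\|(z-a')c\|+6s\|c\|}{s}\le7\|c\|_{a'}.
$$

Take $c$ and $\lambda$ from Lemma 6 for $a'$, normalized so that $\|Pc\|=1$. Then

$$
\|c\|_a\le140/\kappa,\qquad
T\|P(z-\lambda)c\|\le20T^{-3}/\kappa\lesssim\delta.
$$

By (8), Proposition 2 applies with $Z=0$, $R=0$, and $\rho\lesssim\delta$. ∎

The exponent comes from two competing costs. Ignoring factors of $p$ and $\ell$, hiding a mode in a window with $K$ eigenvalues costs $\sqrt{K/n}$. Creating that mode by resonance, when this is needed, costs $1/K$. The two costs balance at $K=n^{1/3}$.

For comparison, the cost is much smaller when stealthiness is not required.

**Proposition 3.** Let $\mathcal D$ be informative and satisfy Assumption 1, and let $n/p$ exceed a sufficiently large absolute constant. Then there is a real invertible $\Phi$ such that replacing only $X_+$ by $\Phi X_+$ in (1) destroys informativity, and

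$$
\|\eta^{\mathsf T}(\Phi-I)X\|\lesssim\frac pn\|\eta^{\mathsf T}X\|\qquad\text{for all }\eta.
$$

*Proof.* The subspace $\{c\in\mathcal X':P_0c=0,\ zc\in\mathcal X_1\}$ has codimension at most $r+5p\le9p$ in $\mathcal X$. By Lemma 2, $O$ has at least $n/3$ eigenvalues with arguments in $(0,\pi)$. Some $9p+1$ of them lie on an arc of length $O(p/n)$.

Choose a unit vector $c$ in both this subspace and the span of the corresponding eigenvectors, and let $\lambda$ be one of these eigenvalues. Then $\|(z-\lambda)c\|\lesssim p/n$. Also $c^{\mathsf T}c=0$, because $\bar c$ lies in the conjugate spectral subspace.

Write $z\bar c=X^{\mathsf T}\xi$ with $\xi^{\mathsf T}[B\ E]=0$, and put $\Phi=I-2\operatorname{Re}(X(z-\lambda)c\,\xi^{\mathsf T})$. Then

$$
\Phi X=X\big(I-2\operatorname{Re}((z-\lambda)c\,(z\bar c)^{\mathsf T})\big),
$$

which gives the bound and the invertibility of $\Phi$. Finally, $\Phi X_+=\Phi AX_-+BU+EW$ and $\Phi X_+c=\lambda Xc$. So $\Phi A$ explains the new matrices and satisfies (2) with $x=Xc$ and $u=Uc$. ∎

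**Remark 1.** Theorem 1 is a scaling law. We have not optimized its constant, and the bound says nothing when $(p\log T)^2$ is of order $n^{1/3}$ or larger. The attack generally changes the input record, within the tolerance (3). For noisy data, stealthiness refers to the deterministic model (1), and no claim is made about tests based on a known noise distribution.

## V. An example attaining the exponent

In this section, we construct data for which both of the competing costs are unavoidable. The plant has one output, and $B,D,E,F$ are zero. Strong observability is then ordinary observability.

For an integer $L\ge2$, set

$$
J=L^2,\qquad n=JL=L^3,\qquad T=n+J-2.
$$

Let $y\in V$ be the indicator of the times $k\equiv-1\pmod J$. There are $L$ such times in $[0,T]$, while every other residue class has $L+1$ elements. Let $\mathcal M$ consist of the $J$-periodic sequences on $[0,T]$ that vanish on the support of $y$. Its dimension is $J-1=T+1-n$.

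Choose a real $X$ whose rows are an orthonormal basis of $V\ominus\mathcal M$. Define $C$ by $CX=y^{\mathsf T}$, so that $\|C\|=\sqrt L$, and put $Y=CX_-$.

The space $\ker X_-=\mathcal M\cap V_0$ has dimension $J-2=T-n$, and $z$ maps it into $\mathcal M$. Hence $X_-$ has rank $n$, and $X_+=AX_-$ for a real $A$. Thus Assumption 1 holds.

**Theorem 2.** These data are informative, and

$$
\mu(\mathcal D)\ge\tfrac18\,n^{-1/3}.
$$

*Proof.* Suppose that a successful stealthy attack has distortion $\varepsilon<1/(8L)$. We derive a contradiction. The case $\varepsilon=0$ then also proves informativity.

By (3), $\|\tilde X-X\|\le\varepsilon$, so $\tilde X$ has rank $n$. Its columns are $\tilde A^k\tilde x_0$, where $(\tilde A,C)$ has an unobservable eigenvalue $\lambda$. The vector $\tilde x_0$ is cyclic. Hence $\ker(\tilde A-\lambda)$ is one-dimensional and lies in $\ker C$.

For $q\in\mathcal M$, let $\tilde q$ be its orthogonal projection onto $\ker\tilde X$. Then $\|\tilde q-q\|\le2\varepsilon\|q\|$. As a polynomial, $\tilde q$ annihilates $\tilde A$, so $\tilde q=(z-\lambda)c$ with $c\in V_0$. Both $\tilde Xc$ and $\tilde Xzc$ lie in $\ker(\tilde A-\lambda)$. It follows that

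$$
\max\{|y^{\mathsf T}c|,\ |y^{\mathsf T}zc|\}\le\varepsilon\sqrt L\,\|c\|. \tag{17}
$$

The reflection $k\mapsto T-k$ preserves $\mathcal M$ and $y$. For $\lambda\ne0$, it replaces $\lambda$ by $1/\lambda$ in the factorization of $\tilde q$. It also exchanges the two bounds in (17), after rescaling $c$. We may therefore assume that $|\lambda|\le1$.

Define $\psi_k=\lambda^{k\bmod J}$ on $[0,T]$, with $0^0=1$. Let $q\in\mathcal M$ be $\bar\psi$ with its entries on the support of $y$ set to zero. Put

$$
\sigma=\sum_{j=0}^{J-2}|\lambda|^{2j},\qquad d=|1-\lambda^J|.
$$

Then $\psi^{\mathsf T}q=\|q\|^2=(L+1)\sigma$ and $\|\psi\|^2\le2\|q\|^2$. Since $\psi_{k+1}-\lambda\psi_k=(1-\lambda^J)y_k$, we obtain

$$
d\,|y^{\mathsf T}c|=|\psi^{\mathsf T}\tilde q|
\ge(1-2\sqrt2\,\varepsilon)\|q\|^2\ge\tfrac12(L+1)\sigma. \tag{18}
$$

In particular, $d>0$.

To bound $c$, write $c=\mathcal R\tilde q$, where $(\mathcal Rv)_k=\sum_{i>k}\lambda^{i-k-1}v_i$ for $0\le k<T$. We have

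$$
\|\mathcal R\|\le\sum_{i<T}|\lambda|^i\le(L+1)\sqrt{2J\sigma}.
$$

In $(\mathcal Rq)_k$, group the terms by residue class modulo $J$. Each class contributes a geometric sum of ratio $\lambda^J$, and this sum has modulus at most $2/d$. The Cauchy–Schwarz inequality over one period gives $|(\mathcal Rq)_k|\le2\sqrt2\,\sigma/d$.

Using $d\le2$, $T\le J(L+1)$, and $\varepsilon(L+1)<3/16$, we find

$$
\begin{aligned}
d\|c\|&\le d\|\mathcal Rq\|+2\|\mathcal R\|\,\|\tilde q-q\|\\
&\le2\sqrt2\,\sigma\sqrt{J(L+1)}\,\big(1+2\varepsilon(L+1)\big)\\
&\le4\sigma L\sqrt{L+1}.
\end{aligned}
$$

Together with (17) and (18), this gives $\frac12(L+1)\sigma\le4\varepsilon\sigma L(L+1)$. Hence $\varepsilon\ge1/(8L)$, a contradiction. ∎

Theorems 1 and 2 answer Problem 1 at the level of the exponent. Fix $p\ge1$ and $k\ge2$, and let $n$ tend to infinity through the cubes. Appending zero outputs to the example, we obtain

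$$
\sup_{\mathcal D:\ T\le n^k}\mu(\mathcal D)=n^{-1/3+o(1)},
$$

where the supremum is over all plants and data satisfying Assumption 1.

The example also measures what a consistency check can gain. Without the check, Proposition 3 gives an attack of size $O(1/n)$. With it, the attacker's cost rises by a factor of order at least $n^{2/3}$.

## VI. Conclusion

We have studied attacks on informativity for strong observability in which the forged data are an exact trajectory of an admissible plant. For a fixed number of outputs and full-rank data of polynomial length, the largest possible margin has exponent $-1/3$ in the state dimension. Checking the data for consistency can thus raise the cost of an attack considerably, but no choice of plant or experiment in this regime keeps that cost bounded away from zero.

The optimal dependence on $p$ and the need for the logarithmic factor remain open. So does the corresponding law when the input record is authenticated.
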